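\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}

\title{\LARGE \bf
An Elementary Proof of the Inapproximability of the Discrete Witsenhausen Problem
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract} We study the integer-valued Witsenhausen problem, in which the distributions of the initial state and of the noise are part of the input. Olshevsky \cite{olshevsky} showed that, with $n$ initial states and at most $n^2$ noise values, approximating the optimal cost within a factor of $n^{2-\epsilon}$ is NP-hard. That proof rests on the inapproximability of the chromatic number, and hence on the PCP theorem. We give a short proof whose only outside ingredient is the NP-completeness of $3$-colorability. It yields the larger factor $n^{4-\epsilon}$, and a small change to the noise yields $n^{8-\epsilon}$.
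\end{abstract}

\section{Introduction}

Witsenhausen's counterexample \cite{wits68} showed that a control problem with linear dynamics, quadratic cost and Gaussian noise can require nonlinear strategies when its two agents do not share their observations. One way to account for the difficulty of this problem is through computational complexity. In its discrete version, which goes back to \cite{ho}, states and controls are integers and the distributions are given as input. Papadimitriou and Tsitsiklis \cite{pt} proved that solving this version exactly is NP-hard.

Olshevsky \cite{olshevsky} proved that it remains NP-hard to come within a factor $n^{2-\epsilon}$ of the optimum, on instances with $n$ initial states and at most $n^2$ noise values. That argument, the only earlier one we know of, builds a Sidon set of order four, uses it to identify the optimal cost with an ``$l_2$-chromatic number'' of a graph, and compares this parameter with the usual chromatic number. The gap is then supplied by Zuckerman's inapproximability theorem \cite{zuckerman}, which builds on \cite{fk} and depends on the PCP theorem and on explicit dispersers, together with a bound of Lov\'asz \cite{lovasz} on fractional colorings.

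The purpose of this paper is to show that the noise can create the gap by itself. As in \cite{olshevsky}, each initial state is a vertex of a graph, and the first agent colors the vertex by displacing the state. The new step is to add to the noise a random multiple of three from a long range. For the second agent to tell two neighbors apart, their displacements must then either differ modulo three or be very far from each other. So a $3$-colorable graph needs displacements of at most two, while any other graph forces a huge displacement or a huge estimation error. Two short lemmas turn this into a proof, with no appeal to any earlier inapproximability result.

The other devices we use are known. Integers with distinct sums were brought to this problem in \cite{pt}. We need only distinct pairwise sums, which we get from the pairs $(i,i^2)$ in the manner of Erd\H{o}s and Tur\'an \cite{et}. The link between error-free decoding and coloring appears in \cite{wits76}. Even, Lichtenstein and Shiloach reduced $3$-colorability to avoiding collisions by shifts of at most two \cite[Problem SR13]{gj}, and a set made of widely separated blocks is used to prescribe collisions among its own translates in \cite[Section 5.1]{juge}. Obtaining a gap by making a single violated constraint very expensive is an idea of Sahni and Gonzalez \cite{sg}.

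Section \ref{sec:background} states the problem and the results. Section \ref{sec:main} contains the entire proof of the theorem of \cite{olshevsky}, with the factor $n^{4-\epsilon}$. Section \ref{sec:more}, on which that proof does not depend, raises the factor to $n^{8-\epsilon}$.

\section{Background\label{sec:background}}

The first agent sees the initial state $X_0$ and moves it to $T(X_0)$, paying the square of the distance moved. The second agent sees only $T(X_0)+Z$, where $Z$ is noise, and adds a control $\delta(T(X_0)+Z)$ at no charge. The square of the final state is then penalized with a weight $K>0$.

\medskip

\begin{definition} An instance of the discrete Witsenhausen problem consists of a weight $K$ and the distributions of independent random variables $X_0,Z$ with finite supports ${\cal X},{\cal Z} \subset \Z$. A strategy is a pair of maps $T,\delta:\Z \rightarrow \Z$, and its cost is
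\[ E\left[ (T(X_0)-X_0)^2 + K \big(T(X_0)+\delta(T(X_0)+Z)\big)^2 \right]. \]
We call the two terms the transportation cost and the second-stage cost, and write $\Phi^*$ for the optimal cost. A $\rho$-approximation algorithm returns a number $\phi$ with $\Phi^* \leq \phi \leq \rho\, \Phi^*$.
\end{definition}

\medskip

Our main result is the following.

\medskip

\begin{theorem} \label{thm:main} Let $\epsilon>0$. If $P \neq NP$, there is no polynomial-time $n^{4-\epsilon}$-approximation algorithm for instances with $|{\cal X}|=n$ and $|{\cal Z}| \leq n^2$. This holds even if both distributions are uniform, $K=1$, and all numbers are written in unary.
\end{theorem}

\medskip

This contains \cite[Theorem 2]{olshevsky}, which rules out returning the cost $\phi$ of a strategy with $\phi \leq n^{2-\epsilon}\Phi^*$, since any such $\phi$ lies between $\Phi^*$ and $n^{4-\epsilon}\Phi^*$. The one fact we take from the literature is that deciding whether a graph has a proper coloring with three colors is NP-complete \cite{gjs}.

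A variant of the same construction goes further.

\medskip

\begin{theorem} \label{thm:more} Theorem \ref{thm:main} holds with $n^{8-\epsilon}$ in place of $n^{4-\epsilon}$. Moreover, if $P \neq NP$, then for all constants $C,\epsilon>0$ there is no polynomial-time $|{\cal X}|^C|{\cal Z}|^{4-\epsilon}$-approximation algorithm for general instances.
\end{theorem}

\medskip

Thus the exponent of $|{\cal Z}|$ in the $|{\cal X}|^3|{\cal Z}|^4$-approximation of \cite[Theorem 3]{olshevsky} cannot be lowered.

\section{Proof of Theorem \ref{thm:main}\label{sec:main}}

We first describe the reduction. Fix an integer $k \geq 1$, and let $G$ be a simple graph with edges $e_1,\ldots,e_m$, where $m \geq 1$. Set
\[ n=(2m)^k, \qquad L=\frac{n^2}{2m}, \qquad B=3n^2. \]
Isolated vertices have no effect on $3$-colorability, so we may assume that the vertex set is $\{1,\ldots,n\}$ and that every vertex $i>2m$ is isolated.

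\medskip

\begin{definition} \label{def:reduc} The instance associated with $G$ is as follows.
\begin{itemize}
\item $X_0$ is uniform over the integers
\[ x_i = i^2B^2+iB, \qquad 1 \leq i \leq n. \]
\item $Z$ is uniform over the integers
\[ z(r,j,u) = rB^3+x_j+3u, \]
where $1 \leq r \leq m$, the vertex $j$ is an endpoint of $e_r$, and $u \in \{0,\ldots,L-1\}$.
\item $K=1$. (Any $K \geq 1$ works equally well.)
\end{itemize}
\end{definition}

\medskip

In base $B$, the digits of $z(r,j,u)$ are $r,j^2,j,3u$. These integers are therefore distinct, and $|{\cal Z}|=2mL=n^2$. All states and noise values are less than $B^4=81n^8$, so for fixed $k$ the instance can be written down in polynomial time, even in unary.

Our first lemma turns a coloring into a cheap strategy.

\medskip

\begin{lemma} \label{lem:yes} If $G$ is $3$-colorable, then $\Phi^* \leq 8m/n$.
\end{lemma}

\begin{proof} Take a proper coloring $c$ with colors $0,1,2$ such that $c(i)=0$ for $i>2m$, and let $T(x_i)=x_i+c(i)$. The transportation cost is at most $2m \cdot 4/n$. It suffices to show that the observation determines $i$, for then $\delta$ can return $-T(x_i)$ and the second-stage cost is zero.

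When $X_0=x_i$ and $Z=z(r,j,u)$, the observation is
\[ rB^3+(i^2+j^2)B^2+(i+j)B+(3u+c(i)). \]
All four coefficients lie in $\{0,\ldots,B-1\}$, so they are its digits in base $B$. The first digit is $r$, and the last, taken modulo three, is $c(i)$. The middle two determine $i$ and $j$ up to order, because $(i-j)^2=2(i^2+j^2)-(i+j)^2$.

Hence, if a state $x_{i'} \neq x_i$ and a noise value $z(r',j',u')$ gave the same observation, we would have $r'=r$, $c(i')=c(i)$, $i'=j$ and $j'=i$. But $j$ and $j'$ are endpoints of $e_r$, so $e_r=\{i,i'\}$ would join two vertices of the same color, which is impossible.
\end{proof}

\medskip

Our second lemma shows that without a coloring, every strategy is expensive.

\medskip

\begin{lemma} \label{lem:no} If $G$ is not $3$-colorable, then $\Phi^* \geq 4L^2/n$.
\end{lemma}

\begin{proof} Take any strategy and let $g_i=T(x_i)-x_i$. The residues $g_i \bmod 3$ are not a proper coloring, so some edge $e_r=\{i,j\}$ has $g_j-g_i=3u$ for an integer $u$. By exchanging $i$ and $j$ we may assume $u \geq 0$. In both of the cases below we use the inequality $s^2+t^2 \geq (s-t)^2/2$.

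If $u \geq L$, the transportation cost is at least
\[ \frac{g_i^2+g_j^2}{n} \geq \frac{9L^2}{2n} \geq \frac{4L^2}{n}. \]

If $u<L$, then $z(r,j,u)$ and $z(r,i,0)$ belong to ${\cal Z}$, and
\[ T(x_i)+z(r,j,u) = T(x_j)+z(r,i,0), \]
since both sides equal $rB^3+x_i+x_j+g_j$. The second agent applies the same control in these two outcomes. As $3u<B$, their final states differ by
\[ |T(x_j)-T(x_i)| \geq |x_j-x_i|-3u \geq B^2. \]
Each outcome has probability $1/n^3$, so the second-stage cost is at least $B^4/(2n^3) \geq n^3 \geq 4L^2/n$, where the last step uses $2L \leq n^2$.
\end{proof}

\medskip

It remains to compare the two bounds.

\medskip

\begin{proof}[Proof of Theorem \ref{thm:main}] Choose $k>3/\epsilon$. The ratio of the bounds in Lemmas \ref{lem:no} and \ref{lem:yes} is
\[ \frac{4L^2/n}{8m/n} = \frac{n^4}{(2m)^3} = n^{4-3/k} > n^{4-\epsilon}. \]
On the instance of Definition \ref{def:reduc}, an $n^{4-\epsilon}$-approximation algorithm therefore returns $\phi<4L^2/n$ if $G$ is $3$-colorable, and $\phi \geq 4L^2/n$ if it is not. If the algorithm runs in polynomial time, then $P=NP$.
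\end{proof}

\section{Proof of Theorem \ref{thm:more}\label{sec:more}}

What mattered in Lemma \ref{lem:no} was that the values of $u$ allowed at the two ends of an edge have differences filling a long interval. By the familiar ``baby steps and giant steps'' device, two sets of size $L$ can fill an interval of length $L^2$.

\medskip

\begin{proof}[Proof of Theorem \ref{thm:more}] Keep $n$ and $L$, noting that $L$ is even, and now set $B=3n^4$. Let $H=L^2/2$ and
\[ A=\{H,\ldots,H+L-1\}, \quad A'=\{L,2L,\ldots,L^2\}. \]
The differences $a-a'$ with $a \in A$, $a' \in A'$ are exactly the integers from $-H$ to $H-1$. Modify Definition \ref{def:reduc} so that an edge $e_r=\{i,j\}$ with $i<j$ contributes the noise values $z(r,j,a)$ for $a \in A$ and $z(r,i,a')$ for $a' \in A'$.

The elements of $A$ and $A'$ are at most $L^2$, and $3L^2+2<B$, so digits can be read off as before. Thus $|{\cal Z}|=n^2$, the instance has polynomial size in unary, and Lemma \ref{lem:yes} holds with the same proof.

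If $G$ is not $3$-colorable, then for any strategy some edge $e_r=\{i,j\}$ with $i<j$ has $g_j-g_i=3u$ for an integer $u$. If $|u| \geq H$, the transportation cost is at least $9H^2/(2n) \geq L^4/n$. Otherwise $u=a-a'$ with $a \in A$, $a' \in A'$, and
\[ T(x_i)+z(r,j,a)=T(x_j)+z(r,i,a'). \]
Since $3|u|<B$, the final states in these two outcomes again differ by at least $B^2$, and the second-stage cost is at least $B^4/(2n^3) \geq L^4/n$. The ratio of the two bounds on $\Phi^*$ is now
\[ \frac{L^4}{8m}=\frac{n^8}{4(2m)^5} \geq n^{8-7/k}, \]
and taking $k>7/\epsilon$ proves the first claim.

For the second claim, keep this noise and make $X_0$ uniform over $x_1,\ldots,x_{2m}$ only. Each state now has probability $1/(2m)$ instead of $1/n$. The same arguments give $\Phi^* \leq 4$ if $G$ is $3$-colorable and $\Phi^* \geq L^4/(2m)$ if it is not, so the ratio is unchanged. For $k>(C+7)/(2\epsilon)$ we have
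\[ |{\cal X}|^C|{\cal Z}|^{4-\epsilon}=n^{8-2\epsilon+C/k}<n^{8-7/k}, \]
so an approximation within this factor would decide $3$-colorability.
\end{proof}

\end{document}
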